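# How Often Must a Four-Term Conjugate Gradient Method Be Truncated? Exact Convergence Conditions under Weak and Strong Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alhawarat et al. stated a global convergence theorem for a four-term Polak–Ribière–Polyak (PRP) Conjugate Gradient Method (CGM) whose multiplier is truncated at zero in every iteration. We apply the truncation only on a set $S$ of iterations. For $n\ge2$ variables, we determine exactly which sets guarantee $\liminf\|g_k\|=0$ for all functions with a bounded level set and a Lipschitz gradient. Let $\ell_k-1$ be the number of consecutive members of $S$ ending at $k$. For the strong Wolfe line search along descent directions, the condition is that the averages of $\log\ell_k$ over $k\le N$ are unbounded. For the weak Wolfe line search, we show that the original truncation can fail even when it is always applied. If it is replaced by a reset to the negative gradient, the exact condition is that the averages of $\log\min\{\ell_k,1+\log N\}$ are unbounded. Both conditions admit sets of density zero. The strong Wolfe result also holds for the classical PRP method.

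**Keywords:** Conjugate gradient method; Inexact line search; Descent condition; Truncation; Global convergence

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable and need not be convex. From a point $x_1$, a CGM generates

$$x_{k+1}=x_k+\alpha_kd_k,\quad \alpha_k>0. \tag{2}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Fix $0<\delta<\frac12$ and $\delta<\sigma<1$. The Strong Wolfe–Powell (SWP) line search requires

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k \tag{3}$$

and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{4}$$

The Weak Wolfe–Powell (WWP) line search requires (3) and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{5}$$

The PRP method [1] takes $d_1=-g_1$ and

$$d_k=-g_k+\beta_k^{PRP}d_{k-1},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{6}$$

In 1984, Powell [2] showed that its gradients can stay bounded away from zero. In 1992, Gilbert and Nocedal [3] proved convergence, assuming sufficient descent, for the truncated formula

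$$\beta_k^{PRP+}=\max\{\beta_k^{PRP},0\}.$$

In 1999, Dai et al. [4] showed that descent alone is enough under the SWP line search. They also gave an example showing that the restriction $\beta_k\ge0$ cannot simply be relaxed. Later, Hager and Zhang [5] obtained WWP convergence for another formula by imposing

$$\beta_k\ge-\frac1{\|d_{k-1}\|\min\{\eta,\|g_{k-1}\|\}},\qquad\eta>0.$$

Three-term methods with built-in sufficient descent were developed by Zhang et al. [6] and Narushima et al. [7]. Recently, Alhawarat et al. [8] proposed the four-term direction

$$d_k=-g_k+\eta_kd_{k-1}-\theta_k(y_{k-1}+s_{k-1}), \tag{7}$$

where $t>0$ and

$$\eta_k=\beta_k^{PRP}-t\frac{g_k^Ts_{k-1}}{\|g_{k-1}\|^2},\qquad\theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}. \tag{8}$$

Their main result [8, Theorem 3.4] concerns (7) with $\eta_k$ replaced by $\max\{\eta_k,0\}$ for every $k$. It asserts $\liminf\|g_k\|=0$ under the WWP line search, sufficient descent, Property* of [3] and Assumption 1 below.

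These truncations are in force at every iteration. One can avoid them with a special line search [9], or with infinitely many unconditional restarts. We keep the Wolfe line searches and ask how often the sign of the multiplier must be controlled. To our knowledge, this question has not been answered in the literature. Table 1 summarizes our answer.

**Table 1:** Results for (7) under Assumption 1, with $n\ge2$ and truncation confined to a set $S$

| Line search | Action when $k\in S$ and $\eta_k<0$ | Convergence is guaranteed | Critical size of $S\cap[1,N]$ |
|---|---|---|---|
| SWP | set $\eta_k=0$ (descent assumed), or set $d_k=-g_k$ | if and only if (9) holds | $N/\log N$ |
| WWP | set $d_k=-g_k$ | if and only if (10) holds | $N/\log\log N$ |
| WWP | set $\eta_k=0$, as in [8] | not for $S=\{2,3,\dots\}$, even with sufficient descent | |

The first row contains the SWP case of [8, Theorem 3.4] and removes its sufficient descent hypothesis. The third row shows that the WWP case of that theorem is false as stated. The second row repairs it under the weakest possible condition on $S$.

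## 2. The search direction with scheduled truncation

A *schedule* is a set $S\subseteq\{2,3,\dots\}$. If $k\notin S$ or $\eta_k\ge0$, the direction is (7). If $k\in S$ and $\eta_k<0$, we use one of the following rules, fixed in advance:

$$\text{(T)}\quad d_k=-g_k-\theta_k(y_{k-1}+s_{k-1}),\qquad\qquad\text{(R)}\quad d_k=-g_k.$$

Rule (T) is the truncation of [8]. Rule (R) drops the whole correction, as the truncated three-term methods of [7] do. The two rules agree when $g_k^Td_{k-1}=0$.

**Algorithm 1**

**Step 1.** Choose $x_1$, $t>0$, a schedule $S$ and a rule. Set $d_1=-g_1$ and $k=1$.

**Step 2.** If $g_k=0$, stop.

**Step 3.** If $k\ge2$, compute $d_k$ by the chosen rule when $k\in S$ and $\eta_k<0$, and by (7) otherwise.

**Step 4.** Find $\alpha_k$ by the SWP or the WWP line search.

**Step 5.** Compute $x_{k+1}$ by (2), increase $k$ by one, and return to Step 2.

A *run* is an infinite sequence generated in this way with $g_k^Td_k<0$ for all $k$.

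Put $\ell_k=1$ for $k\notin S$ and $\ell_k=\ell_{k-1}+1$ for $k\in S$. Our two conditions are

$$\sup_{N\ge1}\frac1N\sum_{k=1}^N\log\ell_k=\infty \tag{9}$$

and

$$\sup_{N\ge1}\frac1N\sum_{k=1}^N\log\min\{\ell_k,1+\log N\}=\infty. \tag{10}$$

Both hold for $S=\{2,3,\dots\}$, and (10) implies (9).

## 3. Global convergence analysis of Algorithm 1

We use the same standard assumption as [3, 8].

**Assumption 1**

A. The level set $\Omega=\{x:f(x)\le f(x_1)\}$ lies in a ball $\|x\|\le\rho$.

B. The gradient is Lipschitz continuous, with constant $L$, on a neighbourhood of $\Omega$.

In particular, the gradients $g_k$ are bounded. Throughout, we write

$$p_k=-g_k^Td_k,\qquad r_k=\frac{p_k}{\|d_k\|},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad q_k=\frac{\|d_{k+1}\|}{\|d_k\|}.$$

### 3.1 The descent property

By (8), $\eta_kg_k^Td_{k-1}=\theta_k(g_k^Ty_{k-1}-tg_k^Ts_{k-1})$. Hence, as in [8, Theorem 3.1], the direction (7) satisfies

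$$p_k=\|g_k\|^2+(t+1)\theta_kg_k^Ts_{k-1}=\|g_k\|^2+(t+1)\alpha_{k-1}\theta_k^2\|g_{k-1}\|^2. \tag{11}$$

With rule (R), we therefore have $p_k\ge\|g_k\|^2$ at every iteration, and descent need not be assumed.

The next lemma is the Zoutendijk condition [10].

**Lemma 3.1.** Under Assumption 1, every run satisfying (3) and (5) has $\sum\alpha_kp_k<\infty$ and $\sum r_k^2<\infty$.

**Proof.** The first claim follows by summing (3). By (5),

$$(1-\sigma)p_k\le y_k^Td_k\le L\|s_k\|\|d_k\|.$$

Thus $\alpha_kp_k=r_k\|s_k\|\ge(1-\sigma)r_k^2/L$. ■

### 3.2 Global convergence for general non-linear functions

We consider two settings:

- **(a)** the SWP line search with either rule;
- **(b)** the WWP line search with rule (R).

Below, $C$ denotes positive constants that may depend on the run, but not on any index or interval of indices.

The idea that directions turn slowly along a nonconvergent run is due to Gilbert and Nocedal [3]. The use of (4) to dispense with sufficient descent follows Dai et al. [4]. In setting (b), $\theta_k$ may be unbounded and the directions need not turn slowly. We use the last term of (11) to show that a sharp turn makes the direction much shorter.

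**Lemma 3.2.** Let Assumption 1 hold, and suppose that a run in setting (a) or (b) satisfies $\|g_k\|\ge\gamma>0$ for all $k$. Then

$$q_k\le C\Big(\|s_k\|+\frac1{\|d_k\|}\Big),\qquad\sum_{k\ge1}\frac1{\|d_k\|^2}<\infty. \tag{12}$$

Moreover, for all $k\in S$,

$$\|u_k-u_{k-1}\|\le C/\|d_k\|\quad\text{in setting (a)}, \tag{13}$$

$$\|u_k-u_{k-1}\|^2\le Cr_k/q_{k-1}\quad\text{in setting (b)}. \tag{14}$$

**Proof.** Assumption 1 gives

$$|\eta_{k+1}|\le C\|s_k\|,\qquad|\theta_{k+1}|\le C\|d_k\|,\qquad\|y_k+s_k\|\le C\|s_k\|.$$

These bounds prove the first part of (12).

Whenever $d_k=-g_k$, we have $r_k\ge\gamma$. By Lemma 3.1, this happens only finitely often. For large $k$ we can therefore write

$$d_k=\hat\eta_kd_{k-1}+v_k,\qquad v_k=-g_k-\theta_k(y_{k-1}+s_{k-1}),$$

where $\hat\eta_k=\max\{\eta_k,0\}$ for $k\in S$ and $\hat\eta_k=\eta_k$ otherwise.

For large $k\in S$, it follows that $u_k=cu_{k-1}+v_k/\|d_k\|$ with $c\ge0$. Taking norms gives $|1-c|\le\|v_k\|/\|d_k\|$, and so

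$$\|u_k-u_{k-1}\|\le2\|v_k\|/\|d_k\|. \tag{15}$$

It suffices to prove (13) and (14) for large $k$, because $C$ can be enlarged.

*Setting (a).* By (4) and Lemma 3.1, $|g_k^Td_{k-1}|\le p_{k-1}$ and $g_k^Ts_{k-1}\to0$. Also,

$$g_k^Ty_{k-1}\ge\|g_k\|^2-\|g_k\|\|g_{k-1}\|\ge-\tfrac14\|g_{k-1}\|^2.$$

Hence $0\le\hat\eta_k-\eta_k\le\frac14+o(1)$. By (11),

$$p_k-\|g_k\|^2=\Big((t+1)\frac{g_k^Ts_{k-1}}{\|g_{k-1}\|^2}-(\hat\eta_k-\eta_k)\Big)g_k^Td_{k-1}.$$

For large $k$, the absolute value of this expression is at most $p_{k-1}/2$. Thus $p_k$ is bounded. Consequently $\theta_k$ and $v_k$ are bounded, and (15) gives (13).

The same estimate, together with $\|d_k\|\le C+C\|d_{k-1}\|$, gives

$$\gamma^2\le p_k+p_{k-1}\le Cr_k+C(r_k+r_{k-1})\|d_{k-1}\|. \tag{16}$$

Since $r_k\to0$, we obtain $1/\|d_{k-1}\|\le C(r_k+r_{k-1})$ for large $k$. Lemma 3.1 now proves the second part of (12).

*Setting (b).* By (11), $\|d_k\|\ge\gamma$ and $1/\|d_k\|\le r_k/\gamma^2$. This proves the second part of (12).

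For large $k$, (11) also gives $p_k\ge\gamma^2(1+\alpha_{k-1}\theta_k^2)$. Since $\|s_{k-1}\|^2\le2\rho\,\alpha_{k-1}\|d_{k-1}\|$, we have

$$\|v_k\|^2\le C(1+\theta_k^2\|s_{k-1}\|^2)\le C(1+\alpha_{k-1}\theta_k^2)\|d_{k-1}\|\le Cp_k\|d_{k-1}\|.$$

Dividing by $\|d_k\|^2$ and using (15) gives (14). ■

The next lemma uses a discrete form of the classical bound on the length of a bounded curve by its total curvature; compare [11].

**Lemma 3.3.** Under the hypotheses of Lemma 3.2, let $I=\{i,\dots,j\}$ have $m$ elements, and put $\Phi(I)=\sum_{k=i+1}^j\|u_k-u_{k-1}\|$. Then

$$\prod_{k\in I}q_k\le\Big(\frac{C(\Phi(I)+\sqrt m)}m\Big)^m.$$

**Proof.** We have $\|s_k\|=u_k^T(x_{k+1}-x_k)$. Summation by parts gives

$$\sum_{k\in I}\|s_k\|=u_j^Tx_{j+1}-u_i^Tx_i+\sum_{k=i+1}^j(u_{k-1}-u_k)^Tx_k\le\rho(2+\Phi(I)).$$

By (12) and the Cauchy–Schwarz inequality, $\sum_{k\in I}q_k\le C(\Phi(I)+\sqrt m)$. The arithmetic–geometric mean inequality gives the claim. ■

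**Theorem 3.1.** Let Assumption 1 hold. Every run of Algorithm 1 satisfies

$$\liminf_{k\to\infty}\|g_k\|=0$$

in each of the following cases:

(a) The SWP line search is used, with either rule, and $S$ satisfies (9).

(b) The WWP line search is used, with rule (R), and $S$ satisfies (10).

**Proof.** Suppose that the conclusion fails. No gradient vanishes, so $\|g_k\|\ge\gamma>0$ for all $k$. By (12), $\|d_k\|$ is bounded away from zero and $q_k\le C$. In particular,

$$\sum_{k=1}^N\log q_k=\log\frac{\|d_{N+1}\|}{\|d_1\|}\ge-C. \tag{17}$$

Divide $\{1,\dots,N\}$ into *blocks* by starting a new block at each index outside $S$. On a block of length $m$, the numbers $\ell_k$ are $1,\dots,m$, and all indices after the first belong to $S$.

(a) By (12) and (13), a block $I$ of length $m$ has $\Phi(I)\le C\sqrt m$. Lemma 3.3 gives

$$\sum_{k\in I}\log q_k\le Cm-\tfrac12m\log m. \tag{18}$$

Summing over the blocks and using (17), we obtain

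$$\sum_{k=1}^N\log\ell_k\le\sum_{\text{blocks}}m\log m\le CN.$$

This contradicts (9).

(b) Put $\mu=\lceil\sqrt{1+\log N}\,\rceil$. Cut each block into *pieces* of length $\mu$ and at most one shorter piece. Call a piece *exceptional* if it contains an index with $r_k>\mu^{-\mu/2}$. By Lemma 3.1, there are at most $C\mu^\mu$ exceptional pieces.

We claim that every other piece $I$, of length $m\le\mu$, satisfies (18). If $\Phi(I)\le1$, this follows from Lemma 3.3. If $\Phi(I)>1$, there are $k-1,k\in I$ with $\|u_k-u_{k-1}\|>1/m$. Then $k\in S$, and (14) gives

$$q_{k-1}\le Cm^2r_k\le Cm^2m^{-m/2}.$$

The remaining factors are at most $C$, so (18) holds again.

An exceptional piece satisfies (18) with the additional term $\frac12\mu\log\mu$ on the right, because $q_k\le C$. Since $\mu^{\mu+2}=N^{o(1)}$, (17) yields

$$\sum_{\text{pieces}}m\log m\le CN+C\mu^{\mu+1}\log\mu\le CN.$$

A block of length at most $\mu$ is a single piece. In a longer block, pieces of length $\mu$ cover at least half of the indices. Since $\log(1+\log N)\le2\log\mu$, we conclude that

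$$\sum_{k=1}^N\log\min\{\ell_k,1+\log N\}\le4\sum_{\text{pieces}}m\log m\le CN.$$

This contradicts (10). ■

The proof treats one run at a time, so $S$ may also be chosen adaptively.

## 4. Counterexamples and discussion

We first prescribe the iterates and gradients, and then fit a function to them. This approach goes back to Powell [2], whose examples also use directions that reverse near a limiting line. It was developed further by Dai [12] and Mascarenhas [13]. Diao [14] recently treated arbitrary Wolfe constants, with unbounded iterates. Our examples must have bounded level sets and respect a given schedule.

We work in the plane. Adding the squares of further coordinates to $f$ extends each example to every $n\ge2$. A sequence is called *rapidly decreasing* if it is $O(k^{-m})$ for every $m$.

**Lemma 4.1.** Let $F\in C^\infty(\mathbb R^2)$ equal $\|x\|^2$ outside a ball. Let $\{x_k\}$ be bounded, and let numbers $f_k$ and vectors $g_k$ be such that

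$$E_k=|f_k-F(x_k)|+\|g_k-\nabla F(x_k)\|$$

is rapidly decreasing. Suppose that, for some $c>0$, $\|x_k-x_l\|\ge ck^{-3}$ whenever $E_k\ne0$ and $l\ne k$. Then there is $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a globally Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.

**Proof.** Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Define

$$f(x)=F(x)+\sum_k\chi\Big(\frac{2k^3(x-x_k)}c\Big)\Big(f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big).$$

The derivatives of order $m$ of the $k$th term are $O(k^{3m}E_k)$. Hence the sum is smooth and has compact support. The $k$th term vanishes near each $x_l$ with $l\ne k$, so $f$ has the prescribed values and gradients. ■

### 4.1 Necessity of the two conditions

**Theorem 4.1.** Fix $t,\delta,\sigma$ and a schedule $S$. In each of the following cases, there are a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1 and a run with $\inf_k\|g_k\|>0$. The run is valid for both rules.

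(a) Condition (9) fails. The run then satisfies (3) and $g_{k+1}^Td_k=0$, and hence the SWP conditions.

(b) Condition (10) fails. The run then satisfies the WWP conditions.

**Proof.** The iterates will travel back and forth near a segment. Every direction after the first will be given by (7), with $\eta_k>0$ for all $k\in S$.

*Step 1: turning times.* Put $k_0=1$. Let $k_{i+1}$ be the least $k\ge k_i+3$ such that

- $k\notin S$, in case (a);
- $k\notin S$ or $k\ge k_i+3+\log^2k_i$, in case (b).

In case (a) this index exists, since a schedule with finite complement satisfies (9). For $i\ge1$, call $k_i$ a *free turn* if $k_i\notin S$, and a *forced turn* otherwise. Forced turns occur only in case (b).

For $k_i\le k<k_{i+1}$, put $j_k=k-k_i$. Then $j_k+1\le\ell_k+2$. In case (b), we also have $j_k+1\le4+\log^2k$, and so

$$j_k+1\le4\min\{\ell_k,1+\log N\}^2\qquad(k\le N).$$

In both cases there is therefore $M>0$ such that

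$$\sum_{k=1}^N\log(j_k+1)\le MN\quad\text{for all }N. \tag{19}$$

At least half of the indices $k\le N$ have $j_k+1\le e^{2M}$. Each interval $[k_i,k_{i+1})$ contains at most $e^{2M}$ such indices. Hence

$$T_N:=\#\{i\ge0:k_i\le N\}\ge c_0N,\qquad c_0=\tfrac12e^{-2M}. \tag{20}$$

Let $\kappa\in(0,\frac12)$ be small. All smallness requirements on $\kappa$ will depend only on $t$. Then choose $\Lambda>0$ with

$$(\Lambda\kappa/64)^{c_0}\ge2e^{2M+3}. \tag{21}$$

*Step 2: reference points.* For $k_i\le k<k_{i+1}$, put $w_k=1+\frac1{j_k+1}+\frac1{4k^2}$ and define $\xi_k$ and $a_k$ as follows.

| Index | $(-1)^i\xi_k$ | $a_k$ |
|---|---|---|
| $k=k_i$ | $-7-1/k$ | $1$ |
| $k_i<k<k_{i+1}-1$ | $-w_k$ | $-\Lambda(3-w_k)$ |
| $k=k_{i+1}-1$, next turn free | $3+1/k$ | $4$ |
| $k=k_{i+1}-1$, next turn forced | $5+1/k$ | $1$ |

The difference $\xi_{k+1}-\xi_k$ has sign $(-1)^i$ and absolute value at most $16$. Moreover, $a_k=a(\xi_k)$ for a smooth even function $a$ that equals $-\Lambda(3-\xi)$ on $[1,2]$, $4$ on $[3,4]$ and $1$ on $[5,8]$.

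There is an absolute constant $c>0$ with

$$|\xi_k-\xi_l|\ge ck^{-3}\qquad(l\ne k). \tag{22}$$

This needs checking only when both indices are in the second row. Put $J=j_k+1\le k$. Then $w_k-1$ lies in $[1/J,\,1/J+1/(4J^2)]$. This interval is at distance at least $3/(4(J+1)^2)$ from the intervals belonging to other values of $J$. If $j_l=j_k$, the term $1/(4k^2)$ gives (22).

*Step 3: the recursion.* Choose any $x_1$ and any $g_1$ with $\|g_1\|=64\kappa/\Lambda$, and put $d_1=-g_1$. Given $d_{k-1}$, set

$$s_{k-1}=|\xi_k-\xi_{k-1}|\,u_{k-1}.$$

Let $\nu_k$ be a unit normal to $d_{k-1}$, chosen with $\nu_k^T\nu_{k-1}\ge0$ when $k\ge3$. Unless $k$ is a forced turn, set $g_k=a_k\nu_k$. At a forced turn $k=k_{i+1}$, set

$$g_k=\omega_ku_{k-1}+\Big(1+\big(t+\tfrac12\big)\omega_k\|s_{k-1}\|\Big)\nu_k,\qquad\omega_k=\kappa e^{-(k_{i+1}-k_i)}.$$

Define $d_k$ by (7). By (11), it is a descent direction.

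Put $D_k=d_k/\|g_k\|^2$. For $k\ge2$, let $\varphi_k\in[0,\pi/2]$ be the angle between the lines spanned by $d_{k-1}$ and $d_k$. Thus $\nu_{k+1}^T\nu_k=\cos\varphi_k$. We prove by induction that

$$\|D_k\|\ge\kappa^{-2}e^{2k}\quad(k\ge1),\qquad\varphi_k\le\pi/3\quad(k\ge2). \tag{23}$$

For $k=1$, this follows from (21). Assume (23) for all indices below $N$, and let $2\le k\le N$.

Suppose first that $k$ is not a forced turn. Then $g_k^Td_{k-1}=0$, and (7) becomes the orthogonal decomposition

$$D_k=-\frac{\nu_k}{a_k}+b_kD_{k-1},\qquad b_k=1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}. \tag{24}$$

Hence $\|D_k\|\ge|b_k|\|D_{k-1}\|$ and $\sin\varphi_k\le1/\|D_k\|$. Both $\eta_k$ and $u_k^Tu_{k-1}$ have the sign of $b_k$. There are four cases.

- If $k=k_i+1$, then $g_k^Tg_{k-1}\le0$, so $b_k\ge1$. Indeed, the inner product is zero for $k=2$. Otherwise $a_k<0$ and $\nu_k^Tg_{k-1}\ge\frac12-\kappa>0$.
- If $k_i+1<k<k_{i+1}-1$, then
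$$b_k\ge1-\frac{a_{k-1}}{a_k}=\frac{w_{k-1}-w_k}{3-w_k}\ge\frac1{2(j_k+1)^2}.$$
- If $k=k_{i+1}-1$, then $a_{k-1}\le-\Lambda$ and $0<a_k\le4$, so $b_k\ge\Lambda/8\ge1$.
- If $k$ is a free turn, then $b_k=1-4\cos\varphi_{k-1}\le-1$.

Now let $k$ be a forced turn. Write $\omega=\omega_k$, $\lambda=\|s_{k-1}\|\in[1,2]$ and $\varepsilon=1/\|d_{k-1}\|$. Here $\|g_{k-1}\|=p_{k-1}=1$, so

$$g_{k-1}=-\varepsilon u_{k-1}+\sqrt{1-\varepsilon^2}\,\nu_k,$$

and (23) gives $\varepsilon\le\omega^2$. With constants depending only on $t$, we obtain

$$y_{k-1}=O(\omega),\qquad g_k^Ty_{k-1}=\big(t+\tfrac12\big)\omega\lambda+O(\omega^2).$$

Also, $g_k^Ts_{k-1}=\omega\lambda$ and $\theta_k=\omega\|d_{k-1}\|$. Substitution into (7) and (8) gives

$$\eta_k=\tfrac12\omega\lambda+O(\omega^2),\qquad\frac{d_k}{\|d_{k-1}\|}=-\tfrac12\omega\lambda\,u_{k-1}+O(\omega^2).$$

For small $\kappa$, the direction therefore reverses although $\eta_k>0$. In addition,

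$$\varphi_k=O(\omega),\qquad\varphi_k\le\pi/3,\qquad\|D_k\|\ge\omega\|D_{k-1}\|/8.$$

We multiply these bounds over $2\le k\le N$, pairing each turn with the index before it. By (19)–(21),

$$\|D_N\|\ge\|D_1\|\Big(\frac{\Lambda\kappa}{64}\Big)^{T_N-1}(2e^{2M+1})^{-N}=\kappa^{-2}\Big(\frac{\Lambda\kappa}{64}\Big)^{T_N}(2e^{2M+1})^{-N}\ge\kappa^{-2}e^{2N}.$$

If $N$ is not a forced turn, this also gives $\varphi_N\le\pi/3$. The induction is finished.

The multiplier $\eta_k$ is negative only at free turns, and these lie outside $S$. Thus neither rule is ever invoked.

*Step 4: the function.* At a forced turn $k=k_{i+1}$, we have $k\le6k_i$ and $\omega_k\le\kappa\exp(-\log^2k_i)$. At all other indices, $\sin\varphi_k\le\kappa^2e^{-2k}$. Hence $\varphi_k\le\kappa C_mk^{-m}$ for every $m$, where the constants $C_m$ depend only on $m$ and $t$.

It follows that the vectors $\nu_k$ and $(-1)^iu_k$, where $k_i\le k<k_{i+1}$, converge to orthogonal unit vectors. After an orthogonal change of coordinates, their limits are $(0,1)$ and $(1,0)$, respectively. Summing the tails of $\varphi_k$ and enlarging the constants gives

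$$\|s_k-(\xi_{k+1}-\xi_k,0)\|\le\kappa C_mk^{-m}.$$

Summing once more and translating the origin gives

$$\|x_k-(\xi_k,0)\|\le\kappa C_mk^{-m}.$$

Apply (22) with the smaller of the two indices, and take $m=3$. For small $\kappa$, we obtain $\|x_k-x_l\|\ge\frac c2k^{-3}$ for all $l\ne k$.

The sequences $g_k-(0,a_k)$ and $g_k^Ts_k$ are rapidly decreasing. So is

$$f_k=-\sum_{l\ge k}g_l^Ts_l.$$

Apply Lemma 4.1 with a function $F$ that equals $a(\xi)\upsilon$ at the points $(\xi,\upsilon)$ of a large ball. The resulting $f$ satisfies $f(x_{k+1})=f(x_k)+g_k^Ts_k$, which implies (3). Finally, $g_k^Td_{k-1}$ is positive at forced turns and zero elsewhere. This gives (5) in case (b) and (4) in case (a). ■

### 4.2 Failure of the original truncation under the WWP line search

The proof of [8, Lemma 3.2] needs $\theta_k$ to be bounded. Condition (5) gives no upper bound on $g_k^Td_{k-1}$, and the following example shows that this gap cannot be closed.

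**Theorem 4.2.** Fix $t,\delta,\sigma$, and let $S=\{2,3,\dots\}$. There are a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1 and a WWP run with rule (T) such that

$$g_k^Td_k\le-\|g_k\|^2\le-1\quad\text{for all }k.$$

On this run $|\eta_k|\le C\|s_{k-1}\|$, so Property* holds as well.

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Put

$$\zeta=e^{2\pi\mathrm i/3},\qquad\nu=e^{\pi\mathrm i/3},\qquad U=\mathrm i\nu,\qquad\nu'=\zeta\nu=-1.$$

For $j\ge J$, with $J$ large, let $V_j=(1+2^{-j})\zeta^j$. Write $V_{j+1}-V_j=L_j\zeta^jU_j$ with $L_j>0$ and $|U_j|=1$. Then $L_j$ decreases to $\sqrt3$, and

$$U_j=U+O(2^{-j}),\qquad\varepsilon_j:=-\langle\nu,U_j\rangle=\frac{2^{-j-2}}{L_j},\qquad\varepsilon_{j+1}\ge\frac{\varepsilon_j}2.$$

Let $W_j$ be the point of $[V_j,V_{j+1}]$ at distance $\lambda_j=1+1/j$ from $V_{j+1}$. The iterates will be

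$$x_1,\ V_J,\ W_J,\ V_{J+1},\ W_{J+1},\ \dots$$

The gradient at $V_j$ will be $\zeta^j\nu$. We arrange that the direction there is

$$\zeta^jU_j/z_j,\qquad0<z_j\le\sigma\varepsilon_j. \tag{25}$$

*The first step.* Work in coordinates rotated by $\zeta^{-J}$. Put

$$v=U_J+\sigma\varepsilon_J\nu,\qquad w=-\frac v{|v|},\qquad\theta=\langle\nu,w\rangle=\frac{(1-\sigma)\varepsilon_J}{|v|},\qquad z_J=\frac{\sigma\varepsilon_J}{1+\theta}.$$

Take $g_1=-w$ and $x_1=V_J-\alpha_1w$, where $\theta(1+\alpha_1)=|v|/z_J$. As $J\to\infty$, we have $\theta\to0$ and $\theta\alpha_1\to\infty$. Thus $\eta_2=1+\theta-t\theta\alpha_1<0$ for large $J$. Rule (T) gives

$$d_2=-(1+\theta)\nu-\theta(1+\alpha_1)w=U_J/z_J,$$

which is (25) for $j=J$.

*The induction step.* Assume (25), rotate by $\zeta^{-j}$, and let $h$ be the unknown gradient at $W_j$. The direction (7) at $W_j$ is $P/z_j$, where

$$P=-z_jh+\big(\langle h,h-\nu\rangle-(t+1)(L_j-\lambda_j)\langle h,U_j\rangle\big)U_j-\langle h,U_j\rangle(h-\nu).$$

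Put $K=\langle P,U_j\rangle\langle\nu',U_j\rangle/|h|^2$. If $P$ is a positive multiple of $U_j$, the direction (T) at $V_{j+1}$ is $KQ/z_j$, where

$$Q=h-\nu'-\lambda_jU_j-z_j\nu'/K.$$

We choose $h$ to solve

$$\langle P,\mathrm iU_j\rangle=0,\qquad\langle Q,\mathrm i\zeta U_{j+1}\rangle=0. \tag{26}$$

Regard $(z_j,U_j,U_{j+1},\lambda_j,L_j)$ as independent parameters near $(0,U,U,1,\sqrt3)$. When $z_j=0$, $U_j=U_{j+1}=U$ and $\lambda_j=\lambda$, the system reads

$$\langle h,U\rangle\langle h-\nu,\nu\rangle=0,\qquad\operatorname{Re}h+1+\tfrac{\sqrt3}2\lambda=0.$$

It has the solution $h=-a\nu$, where $a=a(\lambda)=2+\sqrt3\lambda$. At this solution, the gradients of the two equations are $-(a+1)U$ and $1$, which are independent over $\mathbb R$. For large $J$, the implicit function theorem gives a solution

$$h=-a(\lambda_j)\nu+O(2^{-j})$$

of (26), with a constant independent of $j$ and $z_j$. Up to errors $O(2^{-j})$,

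$$P=a(a+1)U,\qquad K=\tfrac{\sqrt3}2(1+1/a),\qquad Q=(\sqrt3+2\lambda_j)\zeta U.$$

To the same accuracy, the multiplier $\eta_k$ equals $a(a+1)>0$ at $W_j$ and $-(t+1)\sqrt3\lambda_j/(2a^2)<0$ at $V_{j+1}$. Algorithm 1 therefore uses (7) at $W_j$ and rule (T) at $V_{j+1}$, and both directions have the required orientation. Since $K|Q|>2$, the number $z_{j+1}=z_j/(K|Q|)$ satisfies (25).

*Descent and the line search.* All gradients have norm at least one. At $V_j$, we have $p_k=\varepsilon_j/z_j\ge1/\sigma>\|g_k\|^2$. At $W_j$, sufficient descent follows from (11).

Every step that ends at a point $V_j$ has a positive final directional derivative, so it satisfies (5). For the step from $V_j$ to $W_j$, the first equation of (26) gives

$$\frac{\langle h,U_j\rangle}{z_j}=-\frac{\langle h,\mathrm iU_j\rangle}{\langle h-\nu,\mathrm iU_j\rangle}=-\frac a{a+1}+O(2^{-j})\in(-1,0).$$

Since $\sigma\varepsilon_j/z_j\ge1$, this proves (5). It also shows that $0<-\langle h,U_j\rangle\le\varepsilon_j$.

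Prescribe $f(V_j)=2^{-j-1}$, and let $f(W_j)$ be the mean of $f(V_j)$ and $f(V_{j+1})$. Each of the two steps on $[V_j,V_{j+1}]$ lowers $f$ by $\varepsilon_jL_j/2$ and has $-g_k^Ts_k\le\varepsilon_jL_j$. Hence (3) holds. Choose $f(x_1)$ large enough for (3) to hold at the first step.

*The function.* The iterates accumulate at the six points $\zeta^j$ and $\zeta^j(\zeta-U)$, $j=0,1,2$. Choose $F$ as in Lemma 4.1 so that

$$F(x)=\langle\zeta^j\nu,x-\zeta^j\rangle\quad\text{near }\zeta^j,$$

$$F\big(\zeta^j(\zeta-\lambda U+\upsilon\nu)\big)=-a(\lambda)\upsilon\quad\text{for }(\lambda,\upsilon)\text{ near }(1,0).$$

For large $J$, the data agree with $F$ at every $V_j$ and differ from it by $O(2^{-j})$ at $W_j$. Each $W_j$ is at distance at least $cj^{-2}$ from the other iterates, for some $c>0$, and $x_1$ is far from all of them. Lemma 4.1 supplies $f$. ■

### 4.3 Consequences

If the complement of $S$ has bounded gaps, then $\ell_k$ is bounded. By Theorem 4.1, omitting the sign test once in every $m$ iterations destroys the convergence guarantee, however large $m$ is. In contrast, well-placed tests on a set of density zero are enough.

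**Corollary 4.1.** Let $H(N)=\log N$ in setting (a) and $H(N)=\log(1+\log N)$ in setting (b), and let $n\ge2$.

(i) No schedule with $|S\cap[1,N]|=O(N/H(N))$ guarantees $\liminf\|g_k\|=0$ under Assumption 1.

(ii) If $\psi(N)\to\infty$, some schedule with $|S\cap[1,N]|\le\psi(N)N/H(N)$ for all large $N$ does guarantee it.

**Proof.** The terms of the relevant sum, (9) or (10), vanish outside $S$ and are at most $H(N)$. Thus (i) follows from Theorem 4.1.

For (ii), let $S$ consist of the integers in the intervals $(N_j-m_j,N_j]$, where $m_j=\lceil jN_j/H(N_j)\rceil$. Choose $N_j$ successively so large that

$$\max\{N_{j-1},2\sqrt{N_j}\}\le m_j\le N_j/2,\qquad\sqrt{N_j}\ge1+\log N_j,$$

and $\psi(N)\ge8j$ for $N\ge N_j/2$. At least $m_j/2$ indices of the $j$th interval have $\ell_k\ge\sqrt{N_j}$. The relevant average at $N_j$ is therefore at least $j/4$, and Theorem 3.1 applies.

The function $N/H(N)$ is eventually increasing. For large $j$ and $N_j/2\le N<N_{j+1}/2$, it follows that

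$$|S\cap[1,N]|\le2m_j\le8jN/H(N)\le\psi(N)N/H(N).\qquad■$$

In particular, with rule (R), some schedules guarantee convergence under the SWP line search but not under the WWP line search.

The analysis also sharpens the PRP+ theorems of [3, 4].

**Corollary 4.2.** Let $n\ge2$, and consider (6) with $\beta_k^{PRP}$ replaced by $\beta_k^{PRP+}$ only for $k\in S$. Consider either SWP runs with descent directions, or WWP runs with $p_k\ge c\|g_k\|^2$ for some $c>0$. In each class, all runs under Assumption 1 satisfy $\liminf\|g_k\|=0$ if and only if (9) holds.

**Proof.** Suppose that (9) holds and $\|g_k\|\ge\gamma>0$. Lemma 3.1 and the first part of (12) hold as before. Inequality (15) holds with $v_k=-g_k$, which gives (13).

Under sufficient descent, $1/\|d_k\|\le Cr_k$. Under (4), the boundedness of the multipliers gives $\gamma^2\le p_k+Cp_{k-1}$, and we argue as in (16). In both cases the second part of (12) follows. The proofs of Lemma 3.3 and Theorem 3.1(a) then give a contradiction.

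Conversely, the run in Theorem 4.1(a) has $g_k^Td_{k-1}=0$. It is therefore a run of the present method, with $p_k=\|g_k\|^2$. ■

## 5. Conclusion

For functions of at least two variables satisfying Assumption 1, we have established the following.

1. Under the SWP line search along descent directions, condition (9) is necessary and sufficient for the guarantee $\liminf\|g_k\|=0$. This holds for the four-term CGM and for the classical PRP method.
2. Under the WWP line search, the truncation of [8] can fail even if it is applied at every iteration and sufficient descent holds.
3. Rule (R) gives sufficient descent automatically. With this rule, condition (10) is necessary and sufficient under the WWP line search.
4. The sign test can be confined to a set of density zero. The critical sizes are $N/\log N$ for the SWP line search and $N/\log\log N$ for the WWP line search with rule (R).

These are worst-case statements. We have not studied how sparse schedules affect numerical performance.
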